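\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\title{\Large\bf A Short Proof of the Characterization of\\ Population Monotonic Independent Set Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an independent set game, the edges of a graph share a profit measured by the size of a largest independent set.
Wang, Xiao, Du and Xu determined the finite simple graphs without isolated vertices on which this game has a population monotonic allocation scheme.
We give a short, self-contained proof of their theorem.
We show that an unweighted set packing game has such a scheme exactly when each minimal set contains a player common to all the minimal sets that meet it, and we apply this to the stars of the graph.
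The resulting condition on the graph can be tested in linear time.

\medskip
\noindent\textbf{Keywords:} Cooperative game $\cdot$ Population monotonicity $\cdot$ Independent set $\cdot$ Set packing

\noindent\textbf{Mathematics Subject Classification:} 05C57 $\cdot$ 91A12 $\cdot$ 91A43
\end{abstract}

\section{Introduction}

The players of an independent set game are the edges of a graph.
A coalition may use a vertex if it owns the whole star of edges at that vertex, and it earns the largest number of pairwise non-adjacent vertices that it may use.
Two vertices are non-adjacent precisely when their stars are disjoint.
So one may think of a workforce in which certain groups can each do one job, nobody can serve in two groups, and a coalition forms as many groups as it can.

A population monotonic allocation scheme (PMAS), in the sense of Sprumont \cite{Spru90}, divides the earnings of every coalition so that nobody loses when the coalition grows.
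This asks for more than a non-empty core and for less than convexity.
Sprumont also noted an easy way to obtain a PMAS in a monotonic game with a veto player, that is, a player without whom nothing can be earned: give everything to that player.

Deng et al.\ \cite{DIN99} introduced independent set games within their framework of packing games and studied the core.
Xiao et al.\ \cite{XWF21} characterized the convex instances.
Population monotonicity has been characterized for matching games by Xiao and Fang \cite{XF22}, and for assignment games, in terms of veto control, by Solymosi \cite{Sol22}.
For independent set games on finite simple graphs without isolated vertices, it was characterized by Wang et al.\ \cite{WXDX22}; their result is Theorem \ref{thm:main} below.
Their proof, the only earlier one known to us, first bounds the distance from each vertex to a pendant vertex by examining common neighbors of degree two.
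It uses this bound to determine the payoffs of certain edges, and it then verifies a five-case allocation rule against a specially chosen maximum independent set in each coalition.

Our proof needs none of these steps.
We set the graph aside and keep only the minimal groups that can do a job.
One extremal choice shows that a player who is paid in such a group belongs to every minimal group meeting it.
The groups then fall into mutually disjoint classes, each with a veto player, and paying these players gives a PMAS.
The graph enters only at the end, when we list its minimal stars.
The criterion obtained on the way holds for all unweighted set packing games, and we have not seen it stated in this generality.

Section \ref{sec:prelim} fixes the terminology.
Section \ref{sec:main} contains the whole proof, which relies on no outside result.
Section \ref{sec:discussion} relates it to the earlier arguments and to other games.

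\section{Preliminaries}
\label{sec:prelim}

\subsection{Game theory}

A \emph{cooperative game} is a pair $(N,\gamma)$, where $N$ is a finite set of players and $\gamma$ assigns a real value to each \emph{coalition} $S\subseteq N$, with $\gamma(\emptyset)=0$.
A \emph{PMAS} is a family of non-negative payoffs $x_{S,i}$, for $i\in S\subseteq N$, with the following two properties.
\begin{itemize}
\item[--] \emph{Efficiency}: $\sum_{i\in S}x_{S,i}=\gamma(S)$ for every coalition $S$.
\item[--] \emph{Monotonicity}: $x_{S,i}\le x_{T,i}$ whenever $i\in S\subseteq T$.
\end{itemize}
A game that has a PMAS is called \emph{population monotonic}.

Let $\mathcal F$ be a family of non-empty subsets of $N$.
In the (unweighted) \emph{packing game} of $\mathcal F$, the value $\gamma(S)$ is the largest number of pairwise disjoint members of $\mathcal F$ contained in $S$.
We call the inclusion-minimal members of $\mathcal F$ \emph{teams}.
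Every member of $\mathcal F$ contains a team, so $\gamma(S)$ is also the largest number of pairwise disjoint teams contained in $S$.
In particular, every team has value $1$.
Two sets \emph{meet} if their intersection is non-empty.
A \emph{leader} of a team $A$ is a player of $A$ who belongs to every team that meets $A$.

\subsection{Graph theory}

Throughout, $G=(V,E)$ is a finite simple undirected graph without isolated vertices.
The \emph{star} $\delta(v)$ of a vertex $v$ is the set of edges at $v$.
A vertex of degree one is called \emph{pendant}, and so is its edge.
Following \cite{WXDX22}, an edge is of \emph{type I} if it is not pendant and shares no endpoint with a pendant edge.
Equivalently, $uv$ is of type I if neither $\delta(u)$ nor $\delta(v)$ contains a pendant edge.
A set of pairwise non-adjacent vertices is \emph{independent}.

\section{Population monotonicity of independent set games}
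\label{sec:main}

The \emph{independent set game} $\Gamma_G$ has player set $N=E$ and values
\[
\gamma(S)=\max\{\,|I| : I\subseteq V \text{ is independent and } \delta(v)\subseteq S \text{ for all } v\in I\,\}.
\]
We first decide when a packing game is population monotonic, and then specialize to $\Gamma_G$.

\subsection{Leaders and PMASes}

\begin{lemma}
\label{lem:necessity}
In a population monotonic packing game, every team has a leader.
\end{lemma}

\begin{proof}
Fix a PMAS and a team $A$.
Since $\gamma(A)=1$, some $i\in A$ has $x_{A,i}>0$.
Suppose that $i$ is not a leader of $A$.
Among the teams that meet $A$ and avoid $i$, choose $B$ with $|B\setminus A|$ minimum.
By the definition of a PMAS,
\begin{equation}
\label{eq:union}
\gamma(A\cup B)\ \ge\ x_{A\cup B,i}+\sum_{j\in B}x_{A\cup B,j}\ \ge\ x_{A,i}+\gamma(B)\ >\ 1.
\end{equation}
Hence $A\cup B$ contains two disjoint teams $C$ and $D$, named so that $i\notin C$.
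The team $C$ meets $A$, as otherwise $C\subseteq B\setminus A\subsetneq B$.
Since $C\setminus A\subseteq B\setminus A$, the choice of $B$ forces $C\setminus A=B\setminus A$.
But then $D\subseteq A\setminus C\subsetneq A$, which is impossible because $A$ is a team.
\end{proof}

For the converse we use Sprumont's idea of paying a veto player \cite{Spru90}.

\begin{lemma}
\label{lem:sufficiency}
A packing game in which every team has a leader is population monotonic.
\end{lemma}

\begin{proof}
Any two teams that meet a team $A$ share a leader of $A$.
So meeting is an equivalence relation on teams, and $\gamma(S)$ is the number of classes that have a team contained in $S$.
For each class $K$, let $\ell_K$ be a leader of one of its teams.
Then $\ell_K$ lies in every team of $K$ and in no other team.
Put $x_{S,\ell_K}=1$ if $S$ contains a team of $K$, and let all other payoffs be $0$.
The payoffs in $S$ add up to $\gamma(S)$, and none of them decreases when $S$ grows.
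\end{proof}

\subsection{Leaders in independent set games}

It remains to find the teams and leaders of $\Gamma_G$.

\begin{lemma}
\label{lem:stars}
The game $\Gamma_G$ is the packing game of the stars of $G$.
All its teams have leaders if and only if no two edges of type I share an endpoint.
\end{lemma}

\begin{proof}
Stars are non-empty, and for distinct vertices $u,v$ the set $\delta(u)\cap\delta(v)$ equals $\{uv\}$ if $u,v$ are adjacent and is empty otherwise.
This gives the first assertion.
It also shows that a star properly contained in another consists of a single pendant edge.
Hence the teams are the sets $\{e\}$ with $e$ pendant, together with the stars that contain no pendant edge.

A team $\{e\}$ has the leader $e$.
Now let $\delta(v)$ contain no pendant edge.
The other teams meeting $\delta(v)$ are the stars $\delta(u)$ for which $uv$ is an edge of type I, and each of them meets it in $uv$ alone.
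So $\delta(v)$ has a leader if and only if at most one edge at $v$ is of type I.
At all remaining vertices there is, by definition, no edge of type I.
\end{proof}

\begin{example}
On the path with consecutive edges $1,\dots,5$, the teams are $\{1\}$, $\{2,3\}$, $\{3,4\}$ and $\{5\}$.
Their leaders are $1$, $3$, $3$ and $5$, so there is a PMAS.
On the path with edges $1,\dots,6$, the team $\{3,4\}$ meets both of the teams $\{2,3\}$ and $\{4,5\}$.
It has no leader, so there is no PMAS.
$\lhd$
\end{example}

\subsection{The characterization}

The three lemmas give the theorem of Wang et al.\ \cite[Theorem 9]{WXDX22}.

\begin{theorem}
\label{thm:main}
Let $G$ be a finite simple graph without isolated vertices.
Then $\Gamma_G$ is population monotonic if and only if both of the following hold:
\begin{itemize}
\item[(i)] each vertex is within distance two of some pendant vertex;
\item[(ii)] no two edges of type I share an endpoint.
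\end{itemize}
Moreover, (ii) implies (i).
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:necessity}--\ref{lem:stars}, $\Gamma_G$ is population monotonic if and only if (ii) holds.
If (i) fails at a vertex $v$, then $v$ has degree at least two, and neither $v$ nor any neighbor of $v$ lies on a pendant edge.
All edges at $v$ are then of type I, so (ii) fails.
\end{proof}

To test (ii), compute the degrees, mark both endpoints of every pendant edge, and check that each unmarked vertex has at most one unmarked neighbor.
This proves the following.

\begin{corollary}
For a finite simple graph $G=(V,E)$ without isolated vertices, one can decide in time $O(|V|+|E|)$ whether $\Gamma_G$ is population monotonic.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

Several ingredients of the proof have precedents.
The packing formulation goes back to \cite{DIN99}.
Discarding non-minimal stars corresponds to the familiar exchange of a vertex for a pendant neighbor, which is used in \cite{XWF21,WXDX22}.
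Inequality \eqref{eq:union} is a variant of the inequality for the union of two stars in \cite[Lemma 4]{WXDX22}, and the same coalition appears in \cite[Theorem 3]{XWF21}.
When that union has value greater than one, both papers pass to a common neighbor of degree two.
The extremal choice in Lemma \ref{lem:necessity} replaces this step and uses only the fact that no team contains another.
Lemma \ref{lem:sufficiency} combines veto games on disjoint sets of players, as Solymosi \cite{Sol22} does for assignment games.
On pendant edges and edges of type I it gives the same payoffs as \cite[Lemma 8]{WXDX22}, but efficiency is now just a count of equivalence classes.

Lemmas \ref{lem:necessity} and \ref{lem:sufficiency} also apply to other games.
Wang et al.\ \cite{WXDX22} suggest flow games for further study.
If all capacities are one and every arc is a separate player, the flow game is the packing game of the arc sets of source--sink paths.
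It is therefore population monotonic exactly when each such path has an arc common to all the source--sink paths that share an arc with it.

The criterion does not extend unchanged to weighted packing.
For instance, the matching game on a path with edge weights $1,2,1$ is population monotonic \cite{XF22}, although neither end of the middle edge lies on all three edges.
It would be interesting to find a weighted criterion that covers both Theorem \ref{thm:main} and the characterization in \cite{XF22}.

\end{document}
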